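\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{Second order analysis for time delays under rough forcing:\\
necessary and sufficient conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the system $\dot x+f(x)=Ax(\cdot-\tau)+g$ with history $\varphi$, the data
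that admit second derivatives with respect to the delay are characterized.
Here $f$ is of class $C^2$ with $Df$ bounded from below, $\varphi$ is
continuous, and $g$ is the distributional derivative of a continuous function.
The state is twice continuously differentiable in $\tau$ with values in $L^q$,
$1\le q<\infty$, if and only if $A\varphi\in C^1$ and $Ag\in L^q$. For
$f\in C^\infty$, a condition that does not involve $f$ is shown to be necessary
and sufficient for all smooth integral functionals of the state to be of class
$C^2$ in $\tau$, uniformly in the horizon. If $A\varphi\in C^1$, it holds for
$g\in H^r$, $r>-1/2$, and almost surely for white noise. For fractional noise
that is not annihilated by $A$, it then holds on the set of positive delays if
and only if the Hurst index exceeds $1/4$. An adjoint formula for the second
derivative of a tracking functional is derived.
\end{abstract}

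\section{Introduction}\label{S1}
This paper is concerned with second derivatives with respect to the time delay
$\tau$ for the system
\begin{equation}\label{dde}
\begin{array}{rcll}
\dot x(t)+f(x(t))&=&A\,x(t-\tau)+g(t)&\text{in }(0,T),\\
x(t)&=&\varphi(t)&\text{in }[-b,0].
\end{array}
\end{equation}
We ask how much regularity of $\varphi$ and $g$ these derivatives require.

The numbers $T,b>0$, the matrix $A\in\R^{n\times n}$, and the function
$f\in C^2(\R^n;\R^n)$, whose Jacobian is bounded from below, are fixed. The
history $\varphi$ is continuous, and $g=\dot G$ is the distributional
derivative of a continuous function $G$. For instance, $g$ may be a path of
white noise. The solution for $\tau\in[0,b]$ is denoted by $x[\tau]$. Along
with it we study the integral functionals
\begin{equation}\label{Jl}
J_\ell[\tau](t)=\int_0^t\ell(x[\tau](s))\,ds,\qquad t\in[0,T],
\end{equation}
where $\ell:\R^n\to\R$, and, for a target $x_d\in L^2(0,T;\R^n)$, the problem
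\begin{equation}\label{OP}
\min_{0\le\tau\le b}\ j(\tau):=\frac12\int_0^T|x[\tau](t)-x_d(t)|^2\,dt .
\end{equation}

Differentiability with respect to delays was studied by Hale and Ladeira
\cite{HL}. First-order results are due to Nishiguchi \cite{Ni} for histories in
Sobolev spaces, and to Casas, Mateos, and Tr\"oltzsch \cite{CMT} for
reaction-diffusion equations. For state-dependent delays, second derivatives
were obtained by Chen, Hu, and Wu \cite{CHW} and by Hartung \cite{Ha}, who work
with histories that have two weak derivatives. The closest work, and our
starting point, is that of Kunisch and Tr\"oltzsch \cite{KT}. They prove that
$\tau\mapsto x[\tau]$ is twice continuously differentiable with values in
$L^2$, and that $j\in C^2[0,b]$, provided that
\begin{equation}\label{KTass}
\varphi\in H^2(-b,0;\R^n),\qquad g\in H^1(0,T;\R^n).
\end{equation}

Delay equations driven by fractional Brownian motion with Hurst index $H$ were
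solved for fixed delays by Neuenkirch, Nourdin, and Tindel \cite{NNT} if
$H>1/3$, and by Tindel and Torrecilla \cite{TT} if $H>1/4$. Both papers
construct delayed L\'evy areas. The limit of vanishing delay is treated in
\cite{FR,BBR}, and the role of the index $1/4$ for the usual L\'evy area is
known from Coutin and Qian \cite{CQ}. In the statistical estimation of delays,
likelihoods are typically not differentiable in the delay; see \cite{Ku}. We
are not aware of earlier results on pathwise second derivatives with respect to
the delay in the presence of noise.

Our contribution is to replace \eqref{KTass} by conditions that are necessary
and sufficient, and to decide them for rough and random forcing.
\begin{enumerate}
\item For $1\le q<\infty$, the mapping $\tau\mapsto x[\tau]$ is of class $C^2$
from $[0,b]$ to $L^q$ if and only if $A\varphi\in C^1$ and $Ag\in L^q$
(Theorem~\ref{TLq}). Thus the differentiability theorem of \cite{KT} holds
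without any derivative of $g$.
\item Integral functionals remain twice differentiable for much rougher data.
For $f\in C^\infty$, Theorem~\ref{Tmain} characterizes the data for which every
$J_\ell$ with smooth $\ell$ is of class $C^2$ in $\tau$ with values in
$C[0,T]$. The criterion involves neither $f$ nor the solution. If
$A\varphi\in C^1$, it holds when $G$ has finite $\nu$-variation for some
$\nu<2$, in particular when $g\in H^r$ with $r>-1/2$ (Theorem~\ref{TYoung}).
It can fail when $G$ is H\"older continuous of order $1/2$
(Example~\ref{EW}).
\item Let $A\varphi\in C^1$, and let $g$ be fractional noise that is not
annihilated by $A$. Then the criterion holds almost surely on $(0,b]$ if
$H>1/4$, and it fails almost surely if $H\le1/4$. We also decide when $\tau=0$
can be included. This is the case for white noise (Theorem~\ref{Tfbm}).
\end{enumerate}
As in \cite{KT}, the forcing is additive and the delayed state enters linearly.
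The proofs use both properties.

Section~\ref{S2} introduces the notion of solution, and Section~\ref{S3} treats
the first derivative. The two characterizations are proved in
Section~\ref{S4} and applied to \eqref{OP} in Section~\ref{S5}. Fractional
noise is the subject of Section~\ref{S6}, and Section~\ref{S7} covers several
delays.

\section{The delay equation with rough forcing}\label{S2}
We write $\C$ for the space of continuous functions on $[0,T]$ with values in a
Euclidean space that is clear from the context, and
$\C_0=\{v\in\C:v(0)=0\}$. Elements of $\C_0$ are extended by zero to $t<0$. We
abbreviate $L^q=L^q(0,T;\R^n)$, and likewise for Sobolev spaces. Dots denote
derivatives in time and primes denote derivatives in the delay. The following
assumption is in force in all statements.

\begin{assumption}\label{A1}
We have $f\in C^2(\R^n;\R^n)$, and there is $\lambda>0$ with
$\langle Df(x)v,v\rangle\ge-\lambda|v|^2$ for all $x,v\in\R^n$. Moreover,
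$\varphi\in C([-b,0];\R^n)$ and $g=\dot G$ with $G\in\C_0$.
\end{assumption}

History and forcing are combined in the continuous function
\[
u(t)=\begin{cases}\varphi(t),&t\in[-b,0],\\
\varphi(0)+G(t),&t\in[0,T].\end{cases}
\]
We call $x=u+z$ a solution of \eqref{dde} if $z\in\C_0$ and
\begin{equation}\label{zeq}
z(t)=\int_0^t\big\{-f((u+z)(s))+A(u+z)(s-\tau)\big\}\,ds,\qquad t\in[0,T].
\end{equation}
This is the integrated form of \eqref{dde}. For $g\in L^1$ it gives the usual
notion of solution. Compared with the transformation in \cite{KT}, we subtract
$G$ as well, as is customary for additive noise.

\begin{proposition}\label{Pex}
For each $\tau\in[0,b]$, equation \eqref{dde} has a unique solution
$x[\tau]=u+z[\tau]$. The functions $z[\tau]$ are bounded in
$C^1([0,T];\R^n)$, uniformly in $\tau$.
\end{proposition}

\begin{proof}
In differentiated form, \eqref{zeq} is a retarded equation for $z$ whose
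right-hand side is continuous, and Lipschitz in the state on bounded sets. It
has a unique maximal solution, which is global if it remains bounded
\cite[Chapter~2]{HVL}. Since
$\langle f(u+z)-f(u),z\rangle\ge-\lambda|z|^2$, we have
\[
\tfrac12\tfrac{d}{dt}|z(t)|^2\le\lambda|z(t)|^2
+|z(t)|\big(\|f(u)\|_\infty+\|Au\|_\infty+|Az(t-\tau)|\big).
\]
Hence $\mu(t)=\max_{s\le t}|z(s)|^2$ satisfies
$\mu(t)\le c\int_0^t(1+\mu)\,ds$ with $c$ independent of $\tau$. Gronwall's
lemma bounds $z$, and \eqref{zeq} then bounds $\dot z$.
\end{proof}

\section{First-order differentiability with respect to the delay}\label{S3}
From now on, $I\subset[0,b]$ is an interval of positive length, and derivatives
at its end points are one-sided. A family $a[\tau]$ belongs to $C^1(I;\C)$ if
and only if $a[\tau](t)$ and $\partial_\tau a[\tau](t)$ are continuous on
$I\times[0,T]$. Several times we separate two occurrences of the delay into
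variables $\tau$ and $\sigma$. If the resulting function has continuous partial
derivatives in $\tau$ and $\sigma$, then its restriction to $\sigma=\tau$ is of
class $C^1$.

For $v\in C([-b,T];\R^n)$, extended continuously by constants to $\R$, let
$(S_\tau v)(t)=\int_0^tv(s-\tau)\,ds$. Then
\[
\|S_\tau-S_\sigma\|\le2|\tau-\sigma|,\qquad
\partial_\tau S_\tau v=v(-\tau)-v(\cdot-\tau).
\]
Therefore $(v,\tau)\mapsto S_\tau v$ is of class $C^1$ from
$C([-b,T];\R^n)\times\R$ to $\C_0$. We define $L_\tau:\C_0\to\C_0$ and
$e[\tau]\in\C_0$ by
\[
L_\tau v=-\int_0^\cdot Df(x[\tau])v\,ds+AS_\tau v,\qquad
e[\tau](t)=A\big(x[\tau](t-\tau)-\varphi(-\tau)\big),\quad t\in[0,T].
\]
From $|(L_\tau v)(t)|\le c\int_0^t\max_{r\le s}|v(r)|\,ds$ we obtain
$\|L_\tau^k\|\le(cT)^k/k!$. Thus $\Id-L_\tau$ is an isomorphism of $\C_0$.

\begin{theorem}\label{T1}
The mapping $\tau\mapsto z[\tau]$ belongs to $C^1([0,b];\C_0)$. The derivative
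$w[\tau]:=x'[\tau]=z'[\tau]$ solves $(\Id-L_\tau)w[\tau]=-e[\tau]$.
\end{theorem}

\begin{proof}
As in \cite{KT}, we use the implicit function theorem. The mapping
\[
\mathcal F(z,\tau)=z+\int_0^\cdot f(u+z)\,ds-AS_\tau(u+z)
\]
is of class $C^1$ from $\C_0\times\R$ to $\C_0$. At $(z[\tau],\tau)$ it
vanishes, and its partial derivatives are $\Id-L_\tau$ and $e[\tau]$. By
Proposition~\ref{Pex}, the local branch of zeros coincides with $z[\cdot]$ for
delays in $[0,b]$.
\end{proof}

The rough part of $w$ is $-e$. We remove it by setting
$y[\tau]=w[\tau]+e[\tau]$. Theorem~\ref{T1} gives
\begin{equation}\label{yeq}
y[\tau]=L_\tau w[\tau],\qquad(\Id-L_\tau)y[\tau]=-L_\tau e[\tau].
\end{equation}
We also recall that, for $v\in W^{1,q}(-b,T;\R^n)$ and $1\le q<\infty$, the
translation $\sigma\mapsto v(\cdot-\sigma)$ belongs to $C^1([0,b];L^q)$ and has
the derivative $-\dot v(\cdot-\sigma)$; see \cite[Appendix~A]{Ni}.

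\begin{lemma}\label{Laux}
\leavevmode
\begin{enumerate}
\item[(i)] For $1\le q<\infty$, the mapping $\tau\mapsto z[\tau](\cdot-\tau)$
belongs to $C^1([0,b];L^q)$.
\item[(ii)] If $a\in C(I;\C_0)$ and $\int_0^\cdot a\,ds\in C^1(I;\C_0)$, then
$\tau\mapsto S_\tau a[\tau]$ belongs to $C^1(I;\C_0)$.
\item[(iii)] If $h\in C^1(I;\C_0)$, then
$\tau\mapsto(\Id-L_\tau)^{-1}h[\tau]$ belongs to $C^1(I;\C_0)$.
\item[(iv)] The mapping
$\tau\mapsto\int_0^\cdot\langle z[\tau](s),Au(s-\tau)\rangle\,ds$ belongs to
$C^1([0,b];\C)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{zeq} and Theorem~\ref{T1}, $\dot z[\tau](t)$ is continuous on
$[0,b]\times[0,T]$. Hence $z[\tau]$ depends continuously on $\tau$ in
$W^{1,q}(-b,T;\R^n)$.

(i) The partial derivatives of $z[\tau](\cdot-\sigma)$ are
$w[\tau](\cdot-\sigma)$ and $-\dot z[\tau](\cdot-\sigma)$. Both are continuous
in $(\tau,\sigma)$ with values in $L^q$.

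(ii) Let $P[\tau]=\int_0^\cdot a[\tau]\,ds$. The functions $P$, $P'$, and
$\dot P=a$ vanish at $t=0$. Thus the extension of $P$ by zero is of class $C^1$
on $I\times[-b,T]$. Now note that $(S_\tau a[\tau])(t)=P[\tau](t-\tau)$.

(iii) Since $f\in C^2$, the mapping $(v,\tau)\mapsto L_\tau v$ is of class
$C^1$, and $L_\tau$ is continuous in the operator norm. For
$v[\tau]=(\Id-L_\tau)^{-1}h[\tau]$ we have
\[
v[\sigma]-v[\tau]=(\Id-L_\sigma)^{-1}
\big(h[\sigma]-h[\tau]+(L_\sigma-L_\tau)v[\tau]\big).
\]
Division by $\sigma-\tau$ shows that $v'$ exists and is continuous.

(iv) Let $U\in C^1([-b,T];\R^n)$ be a primitive of $Au$. Then
\[
\int_0^t\langle z[\tau](s),Au(s-\sigma)\rangle\,ds
=\langle z[\tau](t),U(t-\sigma)\rangle
-\int_0^t\langle\dot z[\tau](s),U(s-\sigma)\rangle\,ds .
\]
The left-hand side has a continuous derivative in $\tau$, and the right-hand
side has one in $\sigma$.
\end{proof}

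\section{Second-order derivatives of the state and of integral
functionals}\label{S4}

\subsection{Reduction to a single integral}
For $\ell\in C^2(\R^n)$ we introduce
\[
M_\ell[\tau](t)=\int_0^tD\ell(x[\tau](s))\,Au(s-\tau)\,ds,\qquad
K_\ell[\tau](t)=\int_0^tD\ell(u(s))\,Au(s-\tau)\,ds .
\]
The second integral is a correlation function of the data alone. The relevant
condition on the history is
\begin{equation}\label{hist}
\tau\mapsto A\varphi(-\tau)\quad\text{belongs to }C^1(I;\R^n).
\end{equation}
If it holds, we write $A\dot\varphi$ for the derivative of $A\varphi$.

\begin{proposition}\label{Pred}
Suppose that one of the following two conditions is satisfied:
\begin{enumerate}
\item[(i)] \eqref{hist} holds, and $M_{f_i}\in C^1(I;\C)$ for all components
$f_i$ of $f$;
\item[(ii)] $\int_0^\cdot w\,ds$ and $\int_0^\cdot Df(x)w\,ds$ belong to
$C^1(I;\C)$.
\end{enumerate}
Then \eqref{hist} holds, $y\in C^1(I;\C_0)$, and
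\begin{equation}\label{JM}
J_\ell'+M_\ell\in C^1(I;\C)\qquad\text{for all }\ell\in C^2(\R^n).
\end{equation}
Moreover, $\tau\mapsto x[\tau]$ belongs to $C^2(I;H^{-1})$, and
\begin{equation}\label{xpp}
x''[\tau]=A\dot x[\tau](\cdot-\tau)-A\dot\varphi(-\tau)
-Aw[\tau](\cdot-\tau)+y'[\tau].
\end{equation}
The last three terms of \eqref{xpp} are continuous in $(\tau,t)$.
\end{proposition}

\begin{proof}
We use the identities
\begin{align}
E[\tau](t):=\int_0^te[\tau]\,ds&=A(S_\tau x[\tau])(t)-tA\varphi(-\tau),
\label{Eid}\\
\int_0^\cdot D\ell(x[\tau])e[\tau]\,ds-M_\ell[\tau]
&=\int_0^\cdot D\ell(x[\tau](s))A\big(z[\tau](s-\tau)-\varphi(-\tau)\big)\,ds.
\label{Mid}
\end{align}
The mapping $\tau\mapsto S_\tau x[\tau]$ is of class $C^1$. Hence \eqref{hist}
is equivalent to $E\in C^1(I;\C_0)$. If \eqref{hist} holds, then \eqref{Mid}
belongs to $C^1(I;\C)$ by Theorem~\ref{T1} and Lemma~\ref{Laux}(i).

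Assume (i). Then $\int_0^\cdot Df(x)e\,ds$ is of class $C^1$ by \eqref{Mid},
and $S_\tau e[\tau]$ is of class $C^1$ by Lemma~\ref{Laux}(ii). Thus
$L_\tau e[\tau]$ belongs to $C^1(I;\C_0)$. The second equation of \eqref{yeq}
and Lemma~\ref{Laux}(iii) give $y\in C^1(I;\C_0)$.

Assume (ii). The first equation of \eqref{yeq} and Lemma~\ref{Laux}(ii) give
$y\in C^1(I;\C_0)$. Then $E=\int_0^\cdot(y-w)\,ds$ is of class $C^1$, which
proves \eqref{hist}.

In both cases, \eqref{JM} follows from \eqref{Mid} and
$J_\ell'=\int_0^\cdot D\ell(x)(y-e)\,ds$. Finally, $\partial_t$ is bounded from
$\C$ to $H^{-1}$, so that $w=y-\partial_tE$ belongs to $C^1(I;H^{-1})$. By
\eqref{Eid}, $E'=AS_\tau w-e+tA\dot\varphi(-\tau)$, and \eqref{xpp} follows.
\end{proof}

\subsection{The second derivative of the state in $L^q$}

\begin{theorem}\label{TLq}
Let $1\le q<\infty$. The mapping $\tau\mapsto x[\tau]$ belongs to
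$C^2([0,b];L^q)$ if and only if
\[
A\varphi\in C^1([-b,0];\R^n)\qquad\text{and}\qquad Ag\in L^q .
\]
\end{theorem}

\begin{proof}
Let $I=[0,b]$. We have
\begin{equation}\label{wsplit}
w[\tau]+Au(\cdot-\tau)=y[\tau]-Az[\tau](\cdot-\tau)+A\varphi(-\tau).
\end{equation}
Whenever Proposition~\ref{Pred} applies, the right-hand side belongs to
$C^1(I;L^q)$ by Lemma~\ref{Laux}(i).

\emph{Sufficiency.} The assumptions give $Au\in W^{1,q}(-b,T;\R^n)$. Hence
$\tau\mapsto Au(\cdot-\tau)$ belongs to $C^1(I;L^q)$, and
$M_\ell\in C^1(I;\C)$ for all $\ell\in C^2(\R^n)$. Thus
Proposition~\ref{Pred}(i) holds, and \eqref{wsplit} gives $w\in C^1(I;L^q)$.

\emph{Necessity.} If $w\in C^1(I;L^q)$, then Proposition~\ref{Pred}(ii) holds.
We obtain \eqref{hist}, and \eqref{wsplit} shows that
$\tau\mapsto Au(\cdot-\tau)$ is differentiable with values in $L^q$. In the
sense of distributions on $(0,T)$, its derivative at $\tau=0$ is $-Ag$.
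Therefore $Ag\in L^q$.
\end{proof}

\subsection{A criterion for integral functionals}
The next lemma removes the unknown solution from $M_\ell$. We freeze the
absolutely continuous part of the argument and insert it again afterwards. This
device is familiar from nonlinear Young integration; cf.\ \cite{CG}.

\begin{lemma}\label{Ltrans}
Let $a,v\in C(I;\C)$ and $\zeta\in C^1(I;\C)\cap C(I;W^{1,1})$ take values in
$\R^n$. Suppose that
\[
\Lambda_\ell[\tau]=\int_0^\cdot D\ell(a[\tau](s))\,v[\tau](s)\,ds
\]
belongs to $C^1(I;\C)$ for all $\ell\in C^\infty(\R^n)$. Then the same is true
with $a+\zeta$ in place of $a$.
\end{lemma}

\begin{proof}
We may assume that $I$ is compact. The linear mapping
$\ell\mapsto\Lambda_\ell$ is continuous from the Fr\'echet space
$C^\infty(\R^n)$ to $C(I;\C)$, and its range lies in $C^1(I;\C)$. By the closed
graph theorem, it is continuous with values in $C^1(I;\C)$. Fix $\ell$ and put
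\[
\Phi(\sigma,t,\eta)=\int_0^tD\ell(a[\sigma](s)+\eta)\,v[\sigma](s)\,ds
=\Lambda_{\ell(\cdot+\eta)}[\sigma](t),\qquad\eta\in\R^n.
\]
The function $\Phi$ is of class $C^1$ in $(t,\eta)$, and
$\partial_{\eta_k}\Phi=\Lambda_{\partial_k\ell(\cdot+\eta)}$. The translates of
$\ell$ and $\partial_k\ell$ depend continuously on $\eta$ in $C^\infty(\R^n)$.
Consequently, $\partial_\sigma\Phi$ and $\partial_\sigma D_\eta\Phi$ exist and
are continuous in $(\sigma,t,\eta)$. The chain rule for the absolutely
continuous function $s\mapsto\Phi(\sigma,s,\zeta[\tau](s))$ yields
\begin{multline*}
\int_0^tD\ell\big(a[\sigma](s)+\zeta[\tau](s)\big)\,v[\sigma](s)\,ds\\
=\Phi(\sigma,t,\zeta[\tau](t))
-\int_0^tD_\eta\Phi(\sigma,s,\zeta[\tau](s))\,\dot\zeta[\tau](s)\,ds .
\end{multline*}
The left-hand side can be differentiated in $\tau$ and the right-hand side in
$\sigma$. Both derivatives are continuous in $(\tau,\sigma,t)$. It remains to
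put $\sigma=\tau$.
\end{proof}

We apply the lemma with $v[\tau]=Au(\cdot-\tau)$, once to $(a,\zeta)=(u,z)$ and
once to $(a,\zeta)=(x,-z)$. This gives
\begin{equation}\label{KM}
K_\ell\in C^1(I;\C)\ \text{ for all }\ell\in C^\infty(\R^n)
\iff
M_\ell\in C^1(I;\C)\ \text{ for all }\ell\in C^\infty(\R^n).
\end{equation}

\begin{definition}\label{Dreg}
The data $(A,\varphi,G)$ are \emph{regular on $I$} if \eqref{hist} holds and
$K_\ell\in C^1(I;\C)$ for all $\ell\in C^\infty(\R^n)$.
\end{definition}

\begin{theorem}\label{Tmain}
Let $f\in C^\infty(\R^n;\R^n)$. Then $J_\ell\in C^2(I;\C)$ for all
$\ell\in C^\infty(\R^n)$ if and only if the data are regular on $I$. In this
case, $\tau\mapsto x[\tau]$ belongs to $C^2(I;H^{-1})$ and satisfies
\eqref{xpp}.
\end{theorem}

\begin{proof}
Let the data be regular. By \eqref{KM}, $M_\ell\in C^1(I;\C)$ for all smooth
$\ell$, in particular for $\ell=f_i$. Hence Proposition~\ref{Pred}(i) holds,
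and \eqref{JM} gives $J_\ell'\in C^1(I;\C)$. The assertion on $x$ is part of
that proposition.

Conversely, let $J_\ell\in C^2(I;\C)$ for all smooth $\ell$. The choices
$\ell(x)=x_i$ and $\ell=f_i$ show that Proposition~\ref{Pred}(ii) holds. We
obtain \eqref{hist}, and \eqref{JM} gives $M_\ell\in C^1(I;\C)$ for all smooth
$\ell$. By \eqref{KM}, the data are regular.
\end{proof}

In particular, the question has the same answer for every smooth nonlinearity
as for $f=0$.

\subsection{Forcing whose primitive has finite $\nu$-variation}
For $\nu\ge1$, let
$[\psi]_\nu=\sup(\sum_i|\psi(t_{i+1})-\psi(t_i)|^\nu)^{1/\nu}$, where the
supremum is taken over all partitions of the interval under consideration.
Young's inequality \cite{Yo} states that, for $\nu<2$, continuous $a$, and
smooth $\psi$,
\begin{equation}\label{young}
\Big|\int_0^ta\,\dot\psi\,ds\Big|
\le c_\nu\big(\|a\|_\infty+[a]_\nu\big)[\psi]_\nu .
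\end{equation}
The next result needs only $f\in C^2$.

\begin{theorem}\label{TYoung}
Let $A\varphi\in C^1([-b,0];\R^n)$ and $[G]_\nu<\infty$ for some $\nu\in[1,2)$.
Then $M_\ell\in C^1([0,b];\C)$ and $J_\ell\in C^2([0,b];\C)$ for all
$\ell\in C^2(\R^n)$. The data are regular on $[0,b]$, and
$\tau\mapsto x[\tau]$ belongs to $C^2([0,b];H^{-1})$.
\end{theorem}

\begin{proof}
Extend $v=Au$ continuously by constants to $\R$, and let $v_k$ be
mollifications of $v$. Then $[v_k]_\nu\le[v]_\nu<\infty$, and $v_k\to v$
uniformly. Fix $\nu_1\in(\nu,2)$. The inequality
$[\psi]_{\nu_1}^{\nu_1}\le(2\|\psi\|_\infty)^{\nu_1-\nu}[\psi]_\nu^\nu$ shows
that $[v_k-v]_{\nu_1}\to0$. By Proposition~\ref{Pex}, the maximum norm and the
$\nu_1$-variation of $D\ell(x[\tau])$ on $[0,T]$ are bounded uniformly in
$\tau$. Put
\[
N_k(\tau,\sigma,t)=\int_0^tD\ell(x[\tau](s))\,v_k(s-\sigma)\,ds,
\]
and define $N$ in the same way with $v$. Then $N_k\to N$ uniformly. By
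\eqref{young}, the continuous functions $\partial_\sigma N_k$ form a Cauchy
sequence in the maximum norm. Hence $\partial_\sigma N$ exists and is
continuous. The same is true of $\partial_\tau N$ by Theorem~\ref{T1}. Thus
$M_\ell\in C^1([0,b];\C)$. The other claims follow from
Proposition~\ref{Pred} and \eqref{KM}.
\end{proof}

For $1/2<s<1$, functions in $H^s$ have finite $1/s$-variation \cite{FV}. Hence
the theorem covers every $g\in H^r$ with $r>-1/2$. The following example shows
that neither $\nu=2$ nor any $r<-1/2$ can be admitted.

\begin{example}\label{EW}
Let $n=1$, $f=0$, $A=1$, $\varphi=0$, $x_d=0$, $b<T$, and $\ell(x)=x^2/2$, so
that $j(\tau)=J_\ell[\tau](T)$. Proposition~\ref{Pred}(i) holds trivially. By
\eqref{JM} and Lemma~\ref{Laux}(iv), for every $G\in\C_0$,
\begin{equation}\label{auto}
J_\ell'+K_\ell\in C^1([0,b];\C),\qquad
K_\ell[\tau](t)=\int_0^tG(s)G(s-\tau)\,ds .
\end{equation}
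Now choose $G(t)=\sum_{k\ge0}2^{-k/2}\sin(2^kt)$ for $t\ge0$. This function is
H\"older continuous of order $1/2$. Hence $[G]_2<\infty$, and $g\in H^r$ for
all $r<-1/2$. For $t\in[b,T]$ we have
\[
K_\ell[\tau](t)=\sum_{k,l\ge0}2^{-(k+l)/2}c_{kl},\qquad
c_{kl}=\int_\tau^t\sin(2^ks)\sin(2^l(s-\tau))\,ds .
\]
If $k\ne l$, then
$|\partial_\tau c_{kl}|\le2^l\big((2^k+2^l)^{-1}+|2^k-2^l|^{-1}\big)\le3$.
Moreover,
\[
c_{kk}=\tfrac12(t-\tau)\cos(2^k\tau)
-2^{-k-2}\big(\sin(2^k(2t-\tau))-\sin(2^k\tau)\big),
\]
and the $\tau$-derivative of the last term is bounded by $1/2$. Consequently,
\[
J_\ell'[\tau](t)+\tfrac12(t-\tau)\sum_{k\ge0}2^{-k}\cos(2^k\tau)
\]
belongs to $C^1([0,b];C[b,T])$. By Hardy's theorem \cite{Hy}, the series has no
finite derivative at any point. Thus $j''(\tau)$ exists for no $\tau\in(0,b)$.

The state itself can behave in the same way. Modify $\ell$ outside the range of
the solutions so that it has compact support, and append the equation
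$\dot x_2=\ell(x_1)$ with zero history. The enlarged system satisfies
Assumption~\ref{A1}, and $x_2=J_\ell$. Testing with a nonzero function
$0\le\psi\in C_c^\infty(b,T)$ shows that $x''[\tau]$ does not exist even as a
distribution, for any $\tau\in(0,b)$.
\end{example}

\section{Application to the optimization of the delay}\label{S5}
We use the adjoint state of \cite{KT}, that is, the solution
$p=p[\tau]\in H^1(0,T+b;\R^n)$ of the linear equation
\begin{equation}\label{adj}
-\dot p+Df(x[\tau])^\top p=A^\top p(\cdot+\tau)+x[\tau]-x_d
\ \text{ in }(0,T),\qquad p=0\ \text{ in }[T,T+b].
\end{equation}
The formula for $j''$ in \cite{KT} contains $\ddot x$ and $\ddot\varphi$, which
are not available here. In their place we use the scalar function
\[
\kappa_\tau(\sigma)=\int_0^T\big\langle\dot p[\tau](t),
A\big(x[\tau](t-\sigma)-\varphi(-\sigma)\big)\big\rangle\,dt,
\qquad\sigma\in[0,b].
\]

\begin{proposition}\label{Padj}
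We have $j\in C^1[0,b]$ and $j'(\tau)=\kappa_\tau(\tau)$. The derivative
$j''(\tau)$ exists if and only if $\kappa_\tau$ is differentiable at
$\sigma=\tau$. In this case, with $x$, $w$, and $p$ taken at $\tau$,
\begin{equation}\label{jpp}
j''(\tau)=\int_0^T\Big\{|w|^2-\langle p,D^2f(x)(w,w)\rangle
+2\langle\dot p,Aw(\cdot-\tau)\rangle\Big\}\,dt
+\frac{d\kappa_\tau}{d\sigma}(\tau).
\end{equation}
\end{proposition}

\begin{proof}
By Theorem~\ref{T1}, $j$ is of class $C^1$ and
$j'(\sigma)=\int_0^T\langle x[\sigma]-x_d,w[\sigma]\rangle\,dt$. Fix $\tau$ and
$p=p[\tau]$. By \eqref{yeq}, $y[\sigma]$ has the time derivative
$-Df(x[\sigma])w[\sigma]+Aw[\sigma](\cdot-\sigma)$. Since $y[\sigma](0)=0$ and
$p(T)=0$, the integral of
$\langle\dot p,y[\sigma]\rangle+\langle p,\dot y[\sigma]\rangle$ over $(0,T)$
vanishes. We add this integral to $j'(\sigma)$ and insert $y=w+e$. The result
is
\[
j'(\sigma)=\kappa_\tau(\sigma)
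+\int_0^T\big\langle\dot p,A(x[\sigma]-x[\tau])(\cdot-\sigma)\big\rangle\,dt
+\int_0^T\langle R[\sigma],w[\sigma]\rangle\,dt,
\]
where
\[
R[\sigma]=\dot p-Df(x[\sigma])^\top p+A^\top p(\cdot+\sigma)+x[\sigma]-x_d .
\]
By \eqref{adj}, $R[\tau]=0$, so that $j'(\tau)=\kappa_\tau(\tau)$. The first
integral is differentiable at $\sigma=\tau$, with derivative
$\int_0^T\langle\dot p,Aw(\cdot-\tau)\rangle\,dt$. We have
$R\in C^1([0,b];L^2)$, because $p\in H^1(0,T+b;\R^n)$. As $R[\tau]=0$ and $w$
is continuous, the second integral is also differentiable at $\tau$, with
derivative
\[
\int_0^T\langle R'[\tau],w\rangle\,dt
=\int_0^T\Big\{|w|^2-\langle p,D^2f(x)(w,w)\rangle
+\langle\dot p,Aw(\cdot-\tau)\rangle\Big\}\,dt .
\]
This proves the equivalence and \eqref{jpp}.
\end{proof}

\begin{theorem}\label{Tcost}
We have $j\in C^2(I)$, with $j''$ given by \eqref{jpp}, in each of the
following cases:
\begin{enumerate}
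\item[(a)] $I=[0,b]$, $A\varphi\in C^1([-b,0];\R^n)$, $Ag\in L^2$, and
$x_d\in L^2$;
\item[(b)] $x_d=\theta G+x_0$, where $\theta\in\R$ and $x_0$ has bounded
variation, and either the assumptions of Theorem~\ref{TYoung} hold, or
$f\in C^\infty$ and the data are regular on $I$.
\end{enumerate}
\end{theorem}

\begin{proof}
Case (a) follows from Theorem~\ref{TLq}. In case (b),
Proposition~\ref{Pred}(i) holds, and $M_\ell\in C^1(I;\C)$ for
$\ell(x)=|x|^2/2$. By \eqref{wsplit}, it suffices to show that
$\int_0^T\langle x[\tau]-x_d,Au(\cdot-\tau)\rangle\,dt$ is of class $C^1$. On
$[0,T]$ we have
\[
x[\tau]-x_d=(1-\theta)x[\tau]+\theta z[\tau]+\chi,\qquad
\chi=\theta\varphi(0)-x_0 .
\]
The first term contributes $(1-\theta)M_\ell[\tau](T)$. The second is covered
by Lemma~\ref{Laux}(iv). If $\chi$ is extended by zero, the third contributes
$-\int_{[0,T]}\langle U(t-\tau),d\chi(t)\rangle$, where $U$ is a primitive of
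$Au$. This is of class $C^1$, since $U$ is.
\end{proof}

Case (b) includes the targets $x_d=x[\tau^*]$ that occur in the identification
of a delay $\tau^*$. In both cases the usual second-order conditions apply at
an interior point $\bar\tau$ of $I$. For a local minimum it is necessary that
$\kappa_{\bar\tau}(\bar\tau)=0$ and that \eqref{jpp} is nonnegative. If
$\kappa_{\bar\tau}(\bar\tau)=0$ and \eqref{jpp} is positive, then $\bar\tau$ is
a strict local minimizer.

\section{White and fractional noise}\label{S6}
Let $B=(B_1,\dots,B_d)$ consist of independent fractional Brownian motions with
Hurst index $H\in(0,1)$. These are continuous centered Gaussian processes with
covariance
\[
R_H(s,r)=\tfrac12\big(s^{2H}+r^{2H}-|s-r|^{2H}\big).
\]
For $H=1/2$, the derivative $\dot B$ is white noise. We put $B(t)=0$ for $t<0$.

\begin{assumption}\label{A2}
We have $A\varphi\in C^1([-b,0];\R^n)$ and $G=G_0+\Sigma B$, where
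$G_0\in W^{1,1}\cap\C_0$, $\Sigma\in\R^{n\times d}$, and $A\Sigma\neq0$.
\end{assumption}

The case $A\Sigma=0$ is covered by Theorem~\ref{TLq} with $q=1$. We define
\[
\Gamma=\tfrac12\big(A\Sigma\Sigma^\top+\Sigma\Sigma^\top A^\top\big).
\]

\begin{theorem}\label{Tfbm}
Under Assumption~\ref{A2}, the following statements hold almost surely.
\begin{enumerate}
\item[(a)] If $H\ge1/2$, or if $H>1/4$ and $\Gamma=0$, the data are regular on
$[0,b]$.
\item[(b)] If $1/4<H<1/2$ and $\Gamma\ne0$, the data are regular on $(0,b]$,
but on no interval that contains $0$.
\item[(c)] If $H\le1/4$, the data are regular on no interval that meets
$(0,T)$.
\end{enumerate}
\end{theorem}

We begin with a reduction. Let $X=\Sigma B$ and $u_0=u-X$. Since
$Au_0\in W^{1,1}(-b,T;\R^n)$, the mapping
$\tau\mapsto\int_0^\cdot D\ell(u(s))Au_0(s-\tau)\,ds$ is of class $C^1$.
Lemma~\ref{Ltrans}, applied with $v[\tau]=AX(\cdot-\tau)$ and
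$\zeta=\pm u_0|_{[0,T]}$, then shows that $(A,\varphi,G)$ is regular on $I$ if
and only if $(A,0,X)$ is. Until the end of the proof we therefore assume $u=X$.

Next we recall some facts from Malliavin calculus \cite{Nu}. For $H<1/2$, let
$\HH$ be the Hilbert space of all $\phi\in L^2(\R;\R^d)$ that vanish outside
$[0,T]$ and satisfy
\begin{equation}\label{Hnorm}
\|\phi\|_\HH^2=c_H\int_\R\int_\R|\phi(r+h)-\phi(r)|^2\,|h|^{2H-2}\,dr\,dh
<\infty,\qquad c_H=\tfrac12H(1-2H).
\end{equation}
For $H=1/2$, let $\HH=L^2(0,T;\R^d)$. With the unit vectors $\mathbf e_i$, the
assignment $\one_{[0,t]}\mathbf e_i\mapsto B_i(t)$ extends to an isonormal
Gaussian process $\phi\mapsto B(\phi)$ on $\HH$. Let $\mathsf D$ be the
Malliavin derivative, $\delta$ its adjoint, and $\|\cdot\|_{1,q}$ the norm of
the Sobolev space $\mathbb D^{1,q}$. For $Y\in\mathbb D^{1,2}$, $\phi\in\HH$,
$q\ge2$, and $v\in\mathbb D^{1,q}(\HH)$, one has
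\begin{equation}\label{mall}
YB(\phi)=\delta(Y\phi)+\langle\mathsf DY,\phi\rangle_\HH,\qquad
\|\delta(v)\|_{L^q(\Omega)}\le c_q\|v\|_{\mathbb D^{1,q}(\HH)};
\end{equation}
see \cite[Sections~1.3 and 1.5]{Nu}. The first formula splits $K_\ell$ into a
divergence and a trace term, as in the construction of the delayed L\'evy area
in \cite{NNT}. We need to control both terms as functions of the delay.

\begin{lemma}\label{Lrep}
Let $1/4<H\le1/2$, and let $\ell\in C^\infty(\R^n)$ satisfy
\[
\beta(\ell):=|D\ell(0)|+\|D^2\ell\|_\infty+\|D^3\ell\|_\infty<\infty .
\]
Then there is a continuous random field $Z$ on $[0,b+T]\times[0,T]$ with
$\mathbb E\max|Z|\le c\,\beta(\ell)$ such that, almost surely, for all
$(\tau,t)\in[0,b]\times[0,T]$,
\begin{equation}\label{rep}
K_\ell[\tau](t)=\int_\tau^{b+T}Z(\sigma,t)\,d\sigma
+\int_0^t\tr\big(\Gamma D^2\ell(X(s))\big)\,R_H(s,(s-\tau)_+)\,ds .
\end{equation}
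The constant $c$ does not depend on $\ell$.
\end{lemma}

\begin{proof}
(i) \emph{The integrand.} Let $\beta=\beta(\ell)$, $q\ge2$, and
$F(s)=\Sigma^\top A^\top\nabla\ell(X(s))$. Then
$\mathsf DF(s)=\Sigma^\top A^\top D^2\ell(X(s))\Sigma\,\one_{[0,s]}$. We have
$\|X(s)-X(r)\|_{L^q(\Omega)}\le c|s-r|^H$ and
$\|\one_{[r,s]}\mathbf e_i\|_\HH=|s-r|^H$. Hence
\begin{equation}\label{Fest}
\|F(s)\|_{1,q}\le c\beta,\qquad\|F(s)-F(r)\|_{1,q}\le c\beta|s-r|^H .
\end{equation}
Define $v_{\sigma,t}(r)=F(r+\sigma)$ for $0\le r\le t-\sigma$, and
$v_{\sigma,t}(r)=0$ otherwise. Let $V=v_{\sigma,t}-v_{\tilde\sigma,\tilde t}$
and $\varepsilon=|\sigma-\tilde\sigma|+|t-\tilde t|$. Then
\[
\int_\R\|v_{\sigma,t}(r+h)-v_{\sigma,t}(r)\|_{1,q}^2\,dr\le c\beta^2|h|^{2H},
\qquad
\int_\R\|V(r)\|_{1,q}^2\,dr\le c\beta^2\varepsilon^{2H}.
\]
Indeed, on the intersection of the two supports we use the second estimate of
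\eqref{Fest}. On their symmetric difference we use the first. This set has
measure at most $2\min(|h|,T)$ and $\min(\varepsilon,T)$, respectively, and
$2H\le1$. The two bounds together give
\[
\int_\R\|V(r+h)-V(r)\|_{1,q}^2\,dr\le c\beta^2\min(|h|,\varepsilon)^{2H}.
\]
For $H<1/2$, Minkowski's inequality in $L^{q/2}(\Omega)$ and \eqref{Hnorm} now
yield
\begin{equation}\label{Vest}
\|V\|_{\mathbb D^{1,q}(\HH)}^2
\le c\beta^2\int_\R\min(|h|,\varepsilon)^{2H}|h|^{2H-2}\,dh
\le c\beta^2\varepsilon^{4H-1}.
\end{equation}
The integral converges at $h=0$ because $H>1/4$. For $H=1/2$, the final bound
follows directly from the estimate of $\int\|V(r)\|_{1,q}^2\,dr$.

To confirm that $v_{\sigma,t}\in\mathbb D^{1,q}(\HH)$, replace $F$ by its
piecewise linear interpolants on uniform grids. The corresponding processes are
finite sums of products $Y\phi$ with $Y\in\mathbb D^{1,q}$ and $\phi\in\HH$.
The interpolants satisfy \eqref{Fest} uniformly, and they converge to $F$ in
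$C^\gamma([0,T];\mathbb D^{1,q})$ for $\gamma<H$. The computation above, with
$\gamma\in(1/2-H,H)$ as H\"older exponent, shows that these processes form a
Cauchy sequence in $\mathbb D^{1,q}(\HH)$. Its limit is $v_{\sigma,t}$, and
\eqref{Vest} passes to the limit.

(ii) \emph{The field $Z$.} Put $Z(\sigma,t)=\delta(v_{\sigma,t})$, so that
$Z(\sigma,t)=0$ for $\sigma\ge t$. By \eqref{mall} and \eqref{Vest}, the
increments of $Z$ are bounded in $L^q(\Omega)$ by
$c\beta\varepsilon^{2H-1/2}$. Choose $q$ with $q(2H-1/2)>2$. Kolmogorov's
continuity theorem provides a continuous version with
$\mathbb E\max|Z|\le c\beta$.

(iii) \emph{The identity.} For $\tau\ge t$, all terms of \eqref{rep} vanish.
For $\tau\le s\le t$, the first formula of \eqref{mall} and the symmetry of
$D^2\ell$ give
\[
D\ell(X(s))AX(s-\tau)
=\delta\big(F(s)\one_{[0,s-\tau]}\big)
+\tr\big(\Gamma D^2\ell(X(s))\big)R_H(s,s-\tau).
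\]
We integrate over $s\in[\tau,t]$. As Bochner integrals in
$\mathbb D^{1,2}(\HH)$,
\[
\int_\tau^tF(s)\one_{[0,s-\tau]}\,ds=\int_\tau^tv_{\sigma,t}\,d\sigma ,
\]
since both sides take the value $\int_{r+\tau}^tF(s)\,ds$ at $r\in[0,t-\tau]$
and vanish elsewhere. The bounded operator $\delta$ commutes with these
integrals. This proves \eqref{rep} almost surely for fixed $(\tau,t)$. Both
sides are continuous, so that it holds for all $(\tau,t)$ at once.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tfbm}]
If $H>1/2$, the paths of $X$ are H\"older continuous of some order greater than
$1/2$, and Theorem~\ref{TYoung} applies. Let $H\le1/2$ from now on.

(i) \emph{A single integrand, $H>1/4$.} The function
$\tau\mapsto R_H(s,(s-\tau)_+)$ is absolutely continuous. By Fubini's theorem,
the last term of \eqref{rep} is a primitive, with respect to $\tau$, of
\begin{equation}\label{trace}
-H\int_{\min(\tau,t)}^t\tr\big(\Gamma D^2\ell(X(s))\big)
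\big((s-\tau)^{2H-1}+\tau^{2H-1}\big)\,ds .
\end{equation}
This function is continuous on $(0,b]\times[0,T]$. If $H=1/2$ or $\Gamma=0$, it
is continuous on $[0,b]\times[0,T]$. Let $I=[0,b]$ in case (a), and let
$I=[\varepsilon,b]$ with rational $\varepsilon\in(0,b)$ in case (b). If
$\beta(\ell)<\infty$, we conclude that $K_\ell\in C^1(I;\C)$ almost surely, and
\begin{equation}\label{moment}
\mathbb E\|K_\ell\|_{C^1(I;\C)}\le c_I\,\beta(\ell).
\end{equation}
In case (b), take $\ell(x)=\frac12\langle\Gamma x,x\rangle$. The trace equals
$\tr\Gamma^2>0$, so that \eqref{trace} at $t=T$ tends to $-\infty$ as
$\tau\downarrow0$. Since $Z$ is bounded, the data are not regular on any
interval that contains $0$.

(ii) \emph{All integrands, $H>1/4$.} For $N\in\mathbb N$ and $k\in\mathbb Z^n$,
let $\ell_{k,N}(x)=\exp(\mathrm i\langle k,x\rangle/N)$. We apply
\eqref{moment} to the real and imaginary parts, for which
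$\beta\le c(1+|k|)^3$. Almost surely, for all $N$ and the countably many
intervals $I$ of step (i),
\[
\sum_{k\in\mathbb Z^n}(1+|k|)^{-n-4}\,\|K_{\ell_{k,N}}\|_{C^1(I;\C)}<\infty,
\]
because each of these sums has finite expectation. Fix a path with this
property, and choose $N>\max|X|$. On the ball $|x|<N$, any
$\ell\in C^\infty(\R^n)$ agrees with a smooth function that has period $2\pi N$
in each variable. Its Fourier coefficients $c_k$ decay faster than every power
of $|k|$. Hence $K_\ell=\sum_kc_kK_{\ell_{k,N}}$, and the series converges in
$C^1(I;\C)$. This completes the proof of (a) and (b).

(iii) \emph{The case $H\le1/4$.} Choose $i$ such that $a_1=\Sigma\mathbf e_i$
and $a_2=Aa_1$ are nonzero, and let
$\ell(x)=\langle a_1,x\rangle\langle a_2,x\rangle$. Then, with constant
coefficients $\mu_{kl}$,
\[
K_\ell[\tau](T)=\sum_{k,l=1}^d\mu_{kl}\int_0^TB_k(s)B_l(s-\tau)\,ds,\qquad
\mu_{ii}=\langle a_1,a_2\rangle^2+|a_1|^2|a_2|^2>0 .
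\]
Fix $0<\tau<\min(b,T)$, and let $Y_h=(K_\ell[\tau+h](T)-K_\ell[\tau](T))/h$. We
claim that $\operatorname{Var}Y_h\to\infty$ as $h\downarrow0$.

The summand with $k=l=i$ is uncorrelated with all others, since each of them is
either independent of $B_i$ or odd in $B_i$. After centering,
$\int_0^TB_i(s)B_i(s-\tau)\,ds$ is a double Wiener integral with respect to
$B_i$, with the kernel
\[
\int_0^T\one_{[0,s]}(r)\one_{[0,s-\tau]}(\tilde r)\,ds
=\big(T-\max(r,\tilde r+\tau)\big)_+,\qquad r,\tilde r\ge0 .
\]
Let $\psi_h$ be the symmetrized difference quotient of this kernel with respect
to $\tau$. Then
$\operatorname{Var}Y_h\ge2\mu_{ii}^2\|\psi_h\|_{\HH\otimes\HH}^2$. As
$h\downarrow0$, $\psi_h$ converges almost everywhere to
\[
\psi(r,\tilde r)
=-\tfrac12\big(\one_{\mathcal T}(r,\tilde r)
+\one_{\mathcal T}(\tilde r,r)\big),\qquad
\mathcal T=\{(r,\tilde r):\ r,\tilde r>0,\ r<\tilde r+\tau<T\}.
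\]
By \eqref{Hnorm} and Fatou's lemma,
\begin{equation}\label{fatou}
\liminf_{h\downarrow0}\|\psi_h\|_{\HH\otimes\HH}^2
\ge c_H^2\int_{\R^2}\|\Delta_{\eta,\tilde\eta}\psi\|_{L^2(\R^2)}^2\,
|\eta\tilde\eta|^{2H-2}\,d\eta\,d\tilde\eta,
\end{equation}
where
\[
\Delta_{\eta,\tilde\eta}\psi(r,\tilde r)=\psi(r+\eta,\tilde r+\tilde\eta)
-\psi(r+\eta,\tilde r)-\psi(r,\tilde r+\tilde\eta)+\psi(r,\tilde r).
\]
Near the point $\frac12(T+\tau,T-\tau)$ we have
$-2\psi=\one_{\{r<\tilde r+\tau\}}+\one_{\{r+\tau<T\}}$. The second term
depends on $r$ only and is annihilated by $\Delta_{\eta,\tilde\eta}$. Let
$0<\eta<\tilde\eta<2\eta$ with $\eta<\eta_0$, where $\eta_0$ is small. At all
nearby points with $-\eta<r-\tilde r-\tau<0$ we obtain
$-2\Delta_{\eta,\tilde\eta}\psi=1-0-1+1=1$. Hence
$\|\Delta_{\eta,\tilde\eta}\psi\|_{L^2(\R^2)}^2\ge c\eta$, and the right-hand
side of \eqref{fatou} is at least
\[
c\int_0^{\eta_0}\eta^{4H-2}\,d\eta=\infty .
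\]
This proves the claim.

The Carbery--Wright inequality \cite{CW} states that
$\mathbb P(|Y|\le\varepsilon\|Y\|_{L^2(\Omega)})\le c\sqrt\varepsilon$, with an
absolute constant $c$, for every nonzero random variable $Y$ that is a
polynomial of degree at most two in a Gaussian vector. Approximation by Riemann
sums extends it to $Y_h$. Thus $|Y_h|\to\infty$ in probability, and almost
surely along a sequence. It follows that $K_\ell[\cdot](T)$ is almost surely
not differentiable at $\tau$. Letting $\tau$ run through the rational numbers
in $(0,\min(b,T))$, we obtain (c).
\end{proof}

Theorems~\ref{Tmain}, \ref{Tcost}, and \ref{Tfbm} yield the following pathwise
result.

\begin{corollary}\label{Cnoise}
Let Assumption~\ref{A2} hold, and let $f\in C^\infty$. Put $I=[0,b]$ if
$H\ge1/2$, and $I=(0,b]$ if $1/4<H<1/2$. Then, almost surely,
$\tau\mapsto x[\tau]$ belongs to $C^2(I;H^{-1})$, all $J_\ell$ with
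$\ell\in C^\infty(\R^n)$ belong to $C^2(I;\C)$, and $j\in C^2(I)$ for all
targets $x_d=\theta G+x_0$ with $\theta\in\R$ and $x_0$ of bounded variation.
\end{corollary}

When the data are not regular, Theorem~\ref{Tmain} shows that \emph{some}
integral functional fails to be of class $C^2$. In the simplest case this
happens for the tracking functional itself.

\begin{example}
Consider the scalar problem of Example~\ref{EW} with $G=B$. If $1/4<H<1/2$,
then \eqref{auto}, \eqref{rep}, and \eqref{trace} give, almost surely,
\[
j''(\tau)=HT\,\tau^{2H-1}+O(1)\qquad\text{as }\tau\downarrow0 .
\]
If $H\le1/4$, step (iii) above uses $\ell(x)=x^2$. Together with \eqref{auto},
it shows that $j''(\tau)$ almost surely fails to exist, for each fixed
$\tau\in(0,b)$. Hence both bounds on $H$ in Corollary~\ref{Cnoise} are sharp
for $j$.
\end{example}

\section{The case of several delays}\label{S7}
Finally, we consider
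\begin{equation}\label{multi}
\dot x(t)+f(x(t))=\sum_{l=1}^mA_l\,x(t-\tau_l)+g(t),\qquad
x=\varphi\ \text{ in }[-b,0],
\end{equation}
with $\tau=(\tau_1,\dots,\tau_m)\in[0,b]^m$. The delays may coincide. Their
interaction does not lead to any further condition.

\begin{theorem}
The solution of \eqref{multi} has the following properties.
\begin{enumerate}
\item[(a)] For $1\le q<\infty$, the mapping $\tau\mapsto x[\tau]$ belongs to
$C^2([0,b]^m;L^q)$ if and only if $A_l\varphi\in C^1([-b,0];\R^n)$ and
$A_lg\in L^q$ for all $l$.
\item[(b)] Let $f\in C^\infty$, and let $I=I_1\times\dots\times I_m$ with
intervals $I_l\subset[0,b]$ of positive length. Then $J_\ell\in C^2(I;\C)$ for
all $\ell\in C^\infty(\R^n)$ if and only if $(A_l,\varphi,G)$ is regular on
$I_l$ for all $l$.
\end{enumerate}
\end{theorem}

\begin{proof}
Replace $AS_\tau$ by $\sum_kA_kS_{\tau_k}$ in \eqref{zeq}, in $\mathcal F$, and
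in $L_\tau$. The proofs of Proposition~\ref{Pex} and Theorem~\ref{T1} remain
valid. For fixed $l$, put
\[
w_l=\partial_{\tau_l}x,\qquad
e_l=A_l\big(x(\cdot-\tau_l)-\varphi(-\tau_l)\big),\qquad y_l=w_l+e_l .
\]
Then $y_l=L_\tau w_l$ and $(\Id-L_\tau)y_l=-L_\tau e_l$.

The proofs of Lemma~\ref{Laux}(i)--(iii) and Lemma~\ref{Ltrans} establish the
continuity of partial derivatives. They apply to a parameter in a box and to
each of the shifts $\tau_k$. The identities \eqref{Eid}, \eqref{Mid}, and
\eqref{wsplit} hold for $w_l,e_l,y_l$, with $A_l$ and the shift $\tau_l$, and
with
\[
M_\ell^l[\tau]=\int_0^\cdot D\ell(x[\tau](s))\,A_lu(s-\tau_l)\,ds .
\]
The only new terms are $S_{\tau_k}e_l$ and $S_{\tau_k}w_l$ with $k\ne l$.
Lemma~\ref{Laux}(ii) covers them in the same way as for $k=l$. Hence
Proposition~\ref{Pred} holds for each $l$ in the following form: either of its
conditions implies that $A_l\varphi(-\tau_l)$, $y_l$, and
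$\partial_{\tau_l}J_\ell+M_\ell^l$ are of class $C^1$ in all delays.

By Lemma~\ref{Ltrans}, the equivalence \eqref{KM} holds between $M_\ell^l$ and
the correlation function $K_\ell$ of the data $(A_l,\varphi,G)$. The latter
depends on $\tau_l$ alone. The proofs of Theorems~\ref{TLq} and \ref{Tmain},
applied for each $l$, now give (a) and (b).
\end{proof}

\end{document}
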